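# Minimax Self-supervised Transfer Learning via Adversarial Contrastive Training with Weak Augmentations

Claude

*Autonomous unpublished manuscript*

## Abstract

The end-to-end guarantee for Adversarial Contrastive Training (ACT) assumes that one augmentation step brings almost any two images of a class together and that the domain shift vanishes. We remove both assumptions. An arbitrary augmentation law is described by a concave connectivity profile $\psi$, and it need not have a spectral gap. The shift is described by a transfer exponent $\gamma$ and a Wasserstein radius. With one label per class, ACT has error $O(\psi(\varepsilon)^{1/\gamma})$ plus a Wasserstein term, where $\varepsilon$ is a fast supervised rate in the source domain. This composition cannot be improved. For two classes with Hölder or network-regular scores, we determine the minimax rate of unsupervised transfer learning up to logarithms, jointly in both sample sizes, the profile and the shift.

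## 1 Introduction

Self-supervised learning replaces labels by augmentations, so its value depends on how well the augmentations connect each class. Duan et al. (2024) study this question for ACT, which trains a norm-constrained ReLU encoder on $n_s$ unlabeled source images and classifies target images by class means. Their Theorem 4.2 bounds the error by

$$(1-\sigma_t)+O\big(n_s^{-\frac{\min\{\alpha,\nu,\varsigma\}}{8(\alpha+d+1)}}\big)\tag{1}$$

with probability at least $\sigma_s-O\big(n_s^{-\frac{\min\{\alpha,\nu,\varsigma,\tau\}}{16(\alpha+d+1)}}\big)-O\big((\min_kn_t(k))^{-1/2}\big)$. Here $\alpha$ is a smoothness index, $d$ is the input dimension, and $n_t(k)$ counts the labels in class $k$. The exponents $\nu,\varsigma$ govern the decay of the shift. The augmentation assumption is that any two images in a core, holding a fraction $\sigma_s$ or $\sigma_t$ of a class, have views within a distance $\delta$. These fractions tend to one, and $\delta$ decays at a rate governed by $\tau$.

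This assumption is severe. For a finite family of rotations or translations, it confines each core to finitely many balls of radius $\delta$. Such augmentations connect a class through many steps, and they may mix slowly. Duan et al. also leave the minimax rate of unsupervised transfer learning as an open problem.

We prove a guarantee for every augmentation law, together with a matching lower bound. Suppose the classes have margin exponent $q$ with respect to a score of complexity exponent $\beta$ and continuity exponent $\bar\alpha$. Under a Wasserstein radius $\rho$, the minimax error is

$$\rho^{\frac{\bar\alpha q}{\bar\alpha q+\gamma}}+\min\Big\{\psi\big(n_s^{-\frac q{q+\beta}}\big)^{1/\gamma},\;n_t^{-\frac q{q+\gamma\beta}}\Big\}\tag{2}$$

up to logarithmic factors.

### 1.1 Related work

**Self-supervised transfer learning.** The $(\sigma,\delta)$ condition is due to Huang et al. (2023). The published version of ACT, named Adv-SSL (Duan et al., 2025), retains it and bounds the error by the square root of the expected pretraining loss. Multi-step connectivity appears through expansion or spectral conditions in Balcan et al. (2004), Wei et al. (2021) and HaoChen et al. (2021). HaoChen & Ma (2023) restrict such conditions to a function class. These conditions correspond broadly to affine profiles, whereas we treat all concave ones. Lei et al. (2023) use optimistic rates for contrastive losses, and Oberman (2026) proves fast transductive rates in the number of labels. Galanti et al. (2022) control few-shot error by within-class variance, as we do.

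**Minimax theory.** Transfer exponents come from Kpotufe & Martinet (2021) and Hanneke & Kpotufe (2019), where the source is labeled. Ţifrea et al. (2023) show that, in Gaussian mixtures, combining labeled and unlabeled samples does not beat the better of the two rates. Margin-dependent supervised rates are studied by Audibert & Tsybakov (2007) and García & Petersen (2025). Our profile is a weak Poincaré inequality in the sense of Röckner & Wang (2001). Our lower bound uses the erasure case of information percolation for sign synchronization (Abbe & Boix-Adserà, 2020; Polyanskiy & Wu, 2020).

### 1.2 Contributions

- We bound the error of ACT for arbitrary augmentations, touching classes and unbounded density ratios (Theorem 3.1). The estimator and probe are unchanged. Nothing is assumed about the population minimizer.
- Under the hypotheses used to prove (1), the bound improves every exponent and removes the term in $n_t$ (Corollary 3.2).
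- We prove that (2) is the minimax rate for every concave profile, up to normalization (Theorem 3.3). This answers the question of Duan et al. for these models.

### 1.3 Organization

Section 2 recalls ACT. Section 3 states the assumptions and results, and Section 4 concludes. Appendix A analyzes the regularizer, and Appendix B contains the remaining proofs.

## 2 Adversarial Contrastive Training

### 2.1 Preliminaries and notations

Let $\mathcal{NN}_{d,d'}(W,L,\mathcal K)$ consist of the ReLU networks $[0,1]^d\to\mathbb R^{d'}$ with $L$ hidden layers of width at most $W$, no output bias, and weights satisfying

$$\|\boldsymbol A_L\|_\infty\prod_{l<L}\max\{\|(\boldsymbol A_l,\boldsymbol b_l)\|_\infty,1\}\le\mathcal K .$$

The matrix norm is the largest $\ell_1$ norm of a row, and $W=\infty$ allows every finite width. Distances between inputs, including the cost of the Wasserstein-1 distance $\mathcal W$, are measured in $\ell_\infty$. Each output coordinate is then $\mathcal K$-Lipschitz. Inserting identity layers shows that the classes increase with $L$.

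There are $K\ge2$ classes. Fix $d^*\ge K$ and $0<B_1<B_2$, and set

$$\mathcal F=\{f\in\mathcal{NN}_{d,d^*}(W,L,\mathcal K):B_1\le\|f\|_2\le B_2\text{ on }[0,1]^d\}.$$

### 2.2 The estimator

A source image $x$ has a latent label $y\in[K]$, with $p_k=P(y=k)>0$. An augmentation $A$ is a random measurable map of the cube into itself, with arbitrary law. Two independent copies produce views $x_1,x_2$ of $x$. Write $\mathbb P_k$ for the law of $x_1$ given $y=k$. For a scalar or vector function $f$, put $\mu_k=\int f\,d\mathbb P_k$ and

$$D(f)=\mathbb E\|f(x_1)-f(x_2)\|_2^2,\qquad V(f)=\mathbb E\|f(x_1)-\mu_y\|_2^2 .$$

For an encoder, also put $\Sigma(f)=\mathbb E f(x_1)f(x_2)^\top$ and $\mathcal R(f)=\|\Sigma(f)-I\|_F^2$. Hats denote the versions computed from $n_s$ independent pairs of views. ACT minimizes

$$\widehat D(f)+\lambda\sup_{\|G\|_F^2\le\widehat{\mathcal R}(f)}\langle\widehat\Sigma(f)-I,G\rangle_F=\widehat D(f)+\lambda\widehat{\mathcal R}(f)\tag{3}$$

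over $\mathcal F$. Let $\hat f$ be any measurable choice within $1/n_s$ of the infimum.

### 2.3 Downstream task

We observe $n_t(k)\ge1$ independent target images from each class $k$. Let $\hat\mu_k$ average $\hat f$ over two views of each. The probe predicts $\arg\max_k\hat\mu_k^\top\hat f(z)$, and $\mathrm{Err}$ is its misclassification probability on a new target image $z$. The target class proportions are arbitrary.

## 3 Theoretical Analysis

Constants in $\lesssim$ may depend on $K,d^*,B_1,B_2,\min_kp_k$, on the constant $\Gamma$ below, and on parameters declared fixed.

### 3.1 Assumptions

A *profile* is a concave nondecreasing function $\psi:[0,\infty)\to[0,1]$ with $\psi(u)\ge\min\{u,1\}$. Concavity gives $\psi(Cu)\le C\psi(u)$ for $C\ge1$.

**Assumption 3.1 (Connectivity).** Every $\mathcal K$-Lipschitz $g:[0,1]^d\to[-1,1]$ satisfies $V(g)\le\psi(D(g))$.

The choice $\psi\equiv1$ is always valid, so this assumption measures the augmentations without excluding any. A spectral gap gives a profile that is linear near zero. A $(\sigma,\delta)$-augmentation gives an affine one (Appendix B.4).

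*Example.* Let the classes be uniform on distinct concentric circles. Let $A$ be, with equal probabilities, the identity or the rotation by $2\pi\vartheta$, where $\vartheta$ is the golden ratio. Every core has mass $O(\delta)$, so (1) does not apply. Since $\operatorname{dist}(j\vartheta,\mathbb Z)\gtrsim1/|j|$, the Fourier coefficients of $g$ on each circle satisfy $\sum_{j\ne0}|g_j|^2/j^2\lesssim D(g)$. They also satisfy $\sum_j j^2|g_j|^2\lesssim\mathcal K^2$. By Cauchy–Schwarz, $\psi(u)=\min\{1,C\mathcal K\sqrt u\}$ is valid.

**Assumption 3.2 (Shift).** There are $\gamma,\Gamma\ge1$ and $\rho\ge0$ with the following property. Let $P$ be the law of either $z$ or $A(z)$ in target class $k$. Then some probability measure $Q$ satisfies

$$\mathcal W(P,Q)\le\rho,\qquad Q(E)\le\Gamma\,\mathbb P_k(E)^{1/\gamma}\quad\text{for all Borel }E.$$

By Hölder's inequality, a density ratio in $L^r(\mathbb P_k)$ gives $\gamma=r/(r-1)$. The two domains can therefore stay far apart even when $\rho=0$.

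### 3.2 End-to-end theoretical guarantee

With $C_0$ the constant of Lemma B.2, define $\varepsilon=\mathcal E_{\rm app}+\mathcal E_{\rm sta}$ by

$$\mathcal E_{\rm app}=\inf_{s\in\mathcal{NN}_{d,K}(W,L-3,\mathcal K/C_0)}P\Big(s_y(x_1)-\max_{j\neq y}s_j(x_1)<1\Big),$$

$$\mathcal E_{\rm sta}=\frac{\mathfrak c\log^3n_s}{n_s},\qquad\mathfrak c=\min\big\{\mathcal K^2(L+\log d),\;(W+d)^2L^2\log((W+d)L)\big\}.$$

The term $\mathcal E_{\rm app}$ accounts for misspecification, touching classes and views that lose their label. The least value of $\mathcal R$ for a representation with norm in $[B_1,B_2]$ that depends only on the label is

$$\mathcal R_0=d^*-K+\sum_k\operatorname{dist}\big(1,[p_kB_1^2,p_kB_2^2]\big)^2 .$$

**Theorem 3.1.** *Suppose Assumptions 3.1 and 3.2 hold, $W,\mathcal K\ge C_0$, $L\ge4$ and $n_s\ge3$. There is a constant $C_1$ such that, for every $\lambda\ge C_1\varepsilon$ and all $n_t(k)\ge1$,*

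$$\mathbb E\,\mathrm{Err}\lesssim\psi\big((1+\lambda)\varepsilon+\lambda\mathcal R_0\big)^{1/\gamma}+\mathcal K\rho .$$

The first term is $O(\psi(\varepsilon)^{1/\gamma})$ for every $d^*\ge K$ when $\lambda\asymp\varepsilon$. The same holds for every fixed $\lambda$ when $\mathcal R_0\lesssim\varepsilon$. In the example, without shift, networks of constant size have one-shot error $O(n_s^{-1/2}\log^{3/2}n_s)$.

**Corollary 3.2.** *Suppose Assumptions 4.1–4.4 of Duan et al. (2024) hold with fixed parameters (see Appendix B.4). As in their proof, suppose that the identity is an augmentation and that the population minimizer has zero loss. Fix $\lambda>0$ and $L\ge4$, let $W$ exceed a constant, and take their $\mathcal K=n_s^{(d+1)/(2(\alpha+d+1))}$. Then, for all $n_t(k)\ge1$,*

$$\mathbb E\,\mathrm{Err}\lesssim(1-\sigma_s)+n_s^{-\frac{\min\{\alpha,\tau,\nu/2\}}{\alpha+d+1}}\log^3n_s .$$

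Duan et al. deduce zero loss from their Assumption 4.5. We list it as a hypothesis because it forces $d^*=K$ once the augmentations are strong. Theorem 3.1 does not need it.

### 3.3 Minimax optimality

Let $K=2$ and $d\ge2$. Write the labels as $\pm1$, and suppose $p_\pm\ge1/4$. We consider two score classes $\mathcal S$.

- **(H)** The Hölder ball on $[0,1]^d$ with smoothness $\alpha$ and radius $H$, with $d,\alpha$ fixed. Set $\beta=d/\alpha$ and $\bar\alpha=\min\{\alpha,1\}$.
- **(N)** The class $\mathcal{NN}_{d,1}(\infty,L_0,H)$, with $L_0\ge1$ fixed. Set $\beta=2$ and $\bar\alpha=1$.

**Assumption 3.3 (Margin).** Some $s^*\in\mathcal S$ satisfies $P(ys^*(x_1)<t)\le t^q$ for all $t\in(0,1]$.

A learner knows the law of $A$ and all model parameters. It sees $n_s\ge1$ raw source images and $n_t\ge1$ labeled target images per class, and it may generate unlimited views. Define

$$\mathfrak M=\sup_{\text{law of }A}\ \inf_{\text{learner}}\ \sup\ \mathbb E\,\mathrm{Err}.$$

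The last supremum runs over source and target laws satisfying Assumption 3.1 for every $\mathcal K$, and Assumptions 3.2 and 3.3. Put $n=\max\{n_s,n_t,2\}$. The symbol $\lesssim_{\log}$ hides a constant times a fixed power of $\log(nd)$.

**Theorem 3.3.** *Fix $q>0$, $\gamma\ge1$, $\Gamma\ge2$ and $H\ge H_0$, where $H_0=H_0(\alpha,d)$ in (H) and $H_0=4$ in (N). In (N), suppose $d\ge4\lceil\log_2n\rceil+6$. The following hold uniformly over $\rho\in[0,1]$ and all profiles with $\psi(u)\ge\min\{21u,1\}$.*

1. *If $\mathfrak r$ denotes the rate (2), then $\mathfrak r\lesssim_{\log}\mathfrak M\lesssim_{\log}\mathfrak r$.*
2. *ACT, tuned without knowledge of $\psi,\gamma,\rho$, satisfies*
$$\mathbb E\,\mathrm{Err}\lesssim_{\log}\psi\big(n_s^{-q/(q+\beta)}\big)^{1/\gamma}+\mathcal K\rho .$$
*In (N), one may take $W=\infty$ and $\mathcal K\asymp n_s^{1/(q+2)}$.*

*Remark 3.4.* When $\rho=0$, ACT itself is minimax optimal unless the target labels alone give a better rate. For general $\rho$, one pseudo-labeling step after ACT restores optimality in that regime. If $\psi(u)\asymp u^{1/\theta}$, $\gamma=1$ and $\rho=0$, then $n_s$ unlabeled images are worth $n_s^{1/\theta}$ labels, up to logarithms. The factor $21$ is a normalization, since any profile can be replaced by $\min\{21\psi,1\}$.

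### 3.4 Proof sketch

**Step 1.** The regularizer separates the class means once the within-class variance is small (Appendix A). Separated means and small variance give one-shot classification under shift (Appendix B.1).

**Step 2.** We compare $\hat f$ with a network that is nearly constant on each class. An optimistic generalization bound controls $D(\hat f)$, and the profile then controls $V(\hat f)$ (Appendices B.2–B.5).

**Step 3.** For the lower bound, we attach many heavy sites to the bulk of a class by thin paths of logarithmic length. The label of a heavy site is a product of signs along a path, and each unlabeled image reveals one sign. With constant probability, no path to the test site is fully observed. The total mass of the paths nevertheless enforces the profile (Appendices B.6–B.8).

## 4 Conclusions

The worst-case error of self-supervised transfer is a supervised source rate, passed first through the connectivity profile and then through the transfer exponent. ACT attains this rate with one label per class.

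Like (1), our bounds concern the empirical minimizer and do not analyze the training algorithm. The minimax theorem is for two classes and leaves logarithmic gaps. In (N), the hard instances use the identity and two fixed Lipschitz crops. In (H), the hard augmentations depend on the sample sizes and need not be uniformly Lipschitz.

## References

- Abbe, Boix-Adserà (2020). An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.*
- Audibert, Tsybakov (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.*
- Balcan, Blum, Yang (2004). Co-training and expansion. *NeurIPS*.
- Bartlett, Harvey, Liaw, Mehrabian (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*.
- Duan, Jiao, Lin, Ma, Yang (2024). Self-supervised transfer learning via adversarial contrastive training. Earlier version of the next entry.
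- Duan, Jiao, Lin, Ma, Yang (2025). Adv-SSL: Adversarial self-supervised representation learning with theoretical guarantees. *NeurIPS*; arXiv:2408.08533.
- Galanti, György, Hutter (2022). On the role of neural collapse in transfer learning. *ICLR*.
- García, Petersen (2025). Minimax learning rates for estimating binary classifiers under margin conditions. arXiv:2505.10628.
- Golowich, Rakhlin, Shamir (2018). Size-independent sample complexity of neural networks. *COLT*.
- Hanneke, Kpotufe (2019). On the value of target data in transfer learning. *NeurIPS*.
- HaoChen, Ma (2023). A theoretical study of inductive biases in contrastive learning. *ICLR*.
- HaoChen, Wei, Gaidon, Ma (2021). Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*.
- Huang, Yi, Zhao, Jiang (2023). Towards the generalization of contrastive self-supervised learning. *ICLR*.
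- Jiao, Shen, Lin, Huang (2023a). Deep nonparametric regression on approximate manifolds. *Ann. Statist.*
- Jiao, Wang, Yang (2023b). Approximation bounds for norm constrained neural networks with applications to regression and GANs. *Appl. Comput. Harmon. Anal.*
- Kolmogorov, Tikhomirov (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*.
- Kpotufe, Martinet (2021). Marginal singularity and the benefits of labels in covariate-shift. *Ann. Statist.*
- Lei, Yang, Ying, Zhou (2023). Generalization analysis for contrastive representation learning. *ICML*.
- Oberman (2026). Fast rates for semi-supervised learning via data-augmentation graph regularization. arXiv:2607.07513.
- Polyanskiy, Wu (2020). Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.*
- Röckner, Wang (2001). Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.*
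- Srebro, Sridharan, Tewari (2010). Optimistic rates for learning with a smooth loss. arXiv:1009.3896; conference version in *NeurIPS*.
- Ţifrea, Yüce, Sanyal, Yang (2023). Can semi-supervised learning use all the data effectively? A lower bound perspective. *NeurIPS*.
- Wei, Shen, Chen, Ma (2021). Theoretical analysis of self-training with deep networks on unlabeled data. *ICLR*.

## A The Role of the Regularization Term

**Lemma A.1.** *If $B_1\le\|f\|_2\le B_2$, then $\|\mu_k\|_2^2\ge B_1^2-V(f)/p_k$ and*

$$\mathcal R_0+\sum_{j\ne k}p_jp_k(\mu_j^\top\mu_k)^2\le\mathcal R(f)+CV(f).$$

*Proof.* The first claim is the variance decomposition in class $k$. Put $S=\sum_kp_k\mu_k\mu_k^\top$. The matrix $\Sigma(f)-S=\mathbb E(f(x_1)-\mu_y)(f(x_2)-\mu_y)^\top$ has Frobenius norm at most $V(f)$. All these matrices are bounded, so $\|S-I\|_F^2\le\mathcal R(f)+CV(f)$. Expanding gives

$$\|S-I\|_F^2=d^*-K+\sum_k(p_k\|\mu_k\|_2^2-1)^2+\sum_{j\ne k}p_jp_k(\mu_j^\top\mu_k)^2 .$$

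Each $p_k\|\mu_k\|_2^2$ is within $V(f)$ of $[p_kB_1^2,p_kB_2^2]$, which proves the second claim. ∎

Call $f$ *separated* if $\|\mu_k\|_2^2\ge3B_1^2/4$ for all $k$ and $|\mu_j^\top\mu_k|\le B_1^2/4$ for $j\ne k$. By Lemma A.1, this holds when $V(f)$ and $\mathcal R(f)-\mathcal R_0$ are below a small constant.

Set $r=B_1^2/(10B_2)$. If $\|a-\mu_j\|_2\le r$, $\|a'-\mu_k\|_2\le r$ and $\|a'\|_2\le B_2$, then $|a^\top a'-\mu_j^\top\mu_k|\le B_1^2/5$. For separated $f$, it follows that

$$a^\top a'\ge0.55B_1^2\ \text{ if }j=k,\qquad a^\top a'\le0.45B_1^2\ \text{ if }j\ne k.\tag{4}$$

## B Deferred Proofs

### B.1 A sufficient condition for small error

Suppose $E'$ contains every point within distance $\Delta$ of $E$. For either law $P$ in Assumption 3.2, an optimal coupling with $Q$ and Markov's inequality give

$$P(E)\le\Gamma\,\mathbb P_k(E')^{1/\gamma}+\rho/\Delta.\tag{5}$$

**Lemma B.1.** *For a fixed separated $f\in\mathcal F$, the expected error of the probe is $\lesssim V(f)^{1/\gamma}+\mathcal K\rho$.*

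*Proof.* Write $\pi=V(f)^{1/\gamma}+\mathcal K\rho$. Apply (5) with

$$E_k=\{\|f-\mu_k\|_2>r/2\},\qquad E'_k=\{\|f-\mu_k\|_2>r/4\},\qquad\Delta=r/(4\sqrt{d^*}\mathcal K).$$

Since $\mathbb P_k(E'_k)\le16V(f)/(p_kr^2)$, a target image or view of class $k$ lies in $E_k$ with probability $\lesssim\pi$.

By Markov's inequality, the fraction of labeled class-$k$ views in $E_k$ exceeds $r/(4B_2)$ with probability $\lesssim\pi$. Otherwise $\|\hat\mu_k-\mu_k\|_2\le r/2+2B_2\cdot r/(4B_2)=r$. A union bound over the classes and the test image, followed by (4), finishes the proof. ∎

### B.2 Preliminaries for error analysis

Let $\mathfrak R_N$ denote worst-case Rademacher complexity on $N$ points, and $P_N$ an empirical mean. We use three known results.

**(T1)** The class $\mathcal{NN}_{d,1}(\infty,L,\mathcal K)$ has $\mathfrak R_N\le\mathcal K\sqrt{2(L+2+\log(d+1))/N}$ (Golowich et al., 2018; Jiao et al., 2023b, Lemma 2.3). ReLU networks with $U$ parameters and depth $L$ have pseudodimension $O(UL\log U)$ (Bartlett et al., 2019). A class bounded by $B$ with pseudodimension $p$ has $\mathfrak R_N\lesssim B\sqrt{p/N}$, by Dudley's entropy integral. Hence each coordinate class of $\mathcal F$ has $\mathfrak R_N\lesssim\sqrt{\mathfrak c/N}$.

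**(T2)** Let a nonnegative loss $\phi$ have $\Lambda$-Lipschitz derivative and be bounded by $B$ on a class $\mathcal H$. For $N\ge3$, with probability at least $1-1/N$, every $h\in\mathcal H$ satisfies

$$P\phi(h)\le2P_N\phi(h)+C\big(\Lambda\mathfrak R_N(\mathcal H)^2\log^3N+B\log N/N\big).$$

This is Theorem 1 of Srebro et al. (2010), followed by the AM–GM inequality.

**(T3)** For $t\in(0,1]$, the Hölder ball has a uniform $t$-net of log-cardinality $O(t^{-d/\alpha})$ (Kolmogorov & Tikhomirov, 1959). Each element is uniformly within $t$ of a ReLU network of constant depth and width $O(t^{-d/(2\alpha)}\log(2/t))$ (Jiao et al., 2023a, Corollary 3.1).

Let $v_k=c_ke_k$, where $e_k$ is the $k$th basis vector and $c_k^2$ is the point of $[B_1^2,B_2^2]$ nearest to $1/p_k$. Then $\|\sum_kp_kv_kv_k^\top-I\|_F^2=\mathcal R_0$.

**Lemma B.2.** *There is a constant $C_0\ge1$ such that, if $W,\mathcal K\ge C_0$ and $L\ge4$, some $f^\circ\in\mathcal F$ satisfies $P(f^\circ(x_1)\ne v_y)\le\mathcal E_{\rm app}+1/n_s$.*

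*Proof.* Take $s$ within $1/n_s$ of the infimum defining $\mathcal E_{\rm app}$, and put

$$h_k=\Big(1-\sum_{j\ne k}(1-s_k+s_j)_+\Big)_+ .$$

Whenever $s$ has margin at least one, $h_k=\mathbb 1\{k=y\}$.

The shell $\{B_1\le\|v\|_2\le B_2\}$ has connected interior. So there is a continuous piecewise linear path $\Pi$ from $\mathbb R$ into the shell with $\Pi(k)=v_k$, constant outside $[1,K]$. Its slopes and number of pieces can be bounded by constants. Set $f^\circ=\Pi(\sum_kkh_k)$, which adds three hidden layers of constant width to $s$.

By positive homogeneity, rescale $s$ so that its hidden layers have norm at most one and its output matrix has norm at most $\mathcal K/C_0$. The first new layer has norm at most $2\mathcal K/C_0+1$, and the later layers have bounded norms. The product is at most $C(2\mathcal K/C_0+1)\le\mathcal K$ once $C_0\ge3C$. ∎

### B.3 Proof of Theorem 3.1

Put $u=(1+\lambda)\varepsilon+\lambda\mathcal R_0$.

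**Lemma B.3.** *Under the hypotheses of Theorem 3.1, with probability at least $1-C/n_s$, we have $V(\hat f)\lesssim\psi(u)$. On the same event, $\hat f$ is separated if $\psi(u)$ is below a small constant.*

*Proof.* We may assume $\varepsilon\le1$, since otherwise $\psi(u)=1$. The following bounds hold together with probability at least $1-C/n_s$:

$$\sup_{\mathcal F}\,(D-2\widehat D)\lesssim\varepsilon,\qquad\sup_{\mathcal F}\|\widehat\Sigma-\Sigma\|_F\lesssim\sqrt\varepsilon,\qquad\widehat D(f^\circ)\lesssim\varepsilon .$$

The first is (T2) for the square loss and each class $\{f_j(x_1)-f_j(x_2)\}$, combined with (T1). For the second, write $ab=((a+b)^2-(a-b)^2)/4$ in each matrix entry, then apply symmetrization, contraction and McDiarmid's inequality. The third is Chernoff's bound for the number of pairs containing a view with $f^\circ\ne v_y$.

Lemma B.2 gives $\|\Sigma(f^\circ)-\sum_kp_kv_kv_k^\top\|_F\lesssim\varepsilon$. Hence $\widehat{\mathcal R}(f^\circ)\le(\sqrt{\mathcal R_0}+C\sqrt\varepsilon)^2$, and (3) yields

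$$\widehat D(\hat f)+\lambda\widehat{\mathcal R}(\hat f)\le C\varepsilon+\lambda\big(\sqrt{\mathcal R_0}+C\sqrt\varepsilon\big)^2 .$$

Dropping the second term on the left gives $D(\hat f)\lesssim u$. Assumption 3.1, applied to each $\hat f_j/\max\{1,B_2\}$, then gives $V(\hat f)\lesssim\psi(u)$.

Dropping the first term instead gives

$$\mathcal R(\hat f)-\mathcal R_0\lesssim\sqrt\varepsilon+\varepsilon/\lambda\le\sqrt\varepsilon+1/C_1 .$$

Since $\varepsilon\le\psi(u)$, Lemma A.1 gives separation when $C_1$ is large and $\psi(u)$ is small. ∎

If $\psi(u)$ is not small, Theorem 3.1 is trivial. Otherwise apply Lemma B.1 conditionally on the source sample. The exceptional probability is absorbed because $1/n_s\le\psi(u)^{1/\gamma}$. ∎

### B.4 Proof of Corollary 3.2

We use the following parts of the assumptions of Duan et al.

- The augmentation is uniform on $m$ maps, each $M$-Lipschitz in $\ell_2$.
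- Each source class has a core of conditional mass at least $\sigma_s$. Any two images in the core have views within $\delta=n_s^{-(\tau+d+1)/(2(\alpha+d+1))}$.
- The source and target laws of each class are within Euclidean Wasserstein distance $\rho_0=n_s^{-(\nu+d+1)/(2(\alpha+d+1))}$.
- The population minimizer $f^*$ satisfies $B_1\le\|f^*\|_2\le B_2$, and its coordinates lie in a fixed $\alpha$-Hölder ball.

Since the identity is one of the maps, Assumption 3.2 holds with $\gamma=1$, $\Gamma=m$ and $\rho=\max\{1,M\}\rho_0$.

*The profile.* Let $g$ be as in Assumption 3.1. Put $\bar g(x)=\mathbb E_Ag(Ax)$ and $\omega(x)=\max_A|g(Ax)-\bar g(x)|$. Then $\mathbb E\operatorname{Var}_Ag(Ax)=D(g)/2$ and $\mathbb E\omega^2\le mD(g)/2$. Two images in the same core satisfy

$$|\bar g(x)-\bar g(x')|\le\omega(x)+\omega(x')+\mathcal K\delta .$$

Write the within-class variance of $\bar g$ as half the mean squared difference of independent copies. This gives

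$$V(g)\le\tfrac12D(g)+\tfrac32\big(mD(g)+\mathcal K^2\delta^2\big)+4(1-\sigma_s).$$

Thus $\psi(u)=\min\{1,\,2mu+2\mathcal K^2\delta^2+4(1-\sigma_s)\}$ is valid.

*The approximation error.* Let $\bar\alpha=\min\{\alpha,1\}$. Zero loss implies that, almost surely, $f^*$ agrees on all views of $x$. Up to a null set, it therefore varies by $O(\delta^{\bar\alpha})$ on each core. Hence $V(f^*)\lesssim v:=1-\sigma_s+\delta^{2\bar\alpha}$.

We may assume that $v$ is small and $n_s$ is large. Since $\mathcal R(f^*)=0$, Lemma A.1 shows that $f^*$ is separated and that $\mathcal R_0\lesssim v$. In particular, $d^*=K$.

By compactness of the Hölder ball and universal approximation, a one-hidden-layer network $\tilde f$ of bounded width and norm satisfies $\|\tilde f-f^*\|_2\le r/2$ everywhere. By (4), the score $s_k=10\mu_k^\top\tilde f/B_1^2$ has margin at least one whenever $\|f^*(x_1)-\mu_y\|_2\le r/2$. So $\mathcal E_{\rm app}\lesssim v$.

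Theorem 3.1 now gives

$$\mathbb E\,\mathrm{Err}\lesssim1-\sigma_s+\delta^{2\bar\alpha}+\mathcal K^2\delta^2+\mathcal K\rho_0+\mathcal K^2\log^3n_s/n_s .$$

If $\lambda<C_1\varepsilon$, this holds trivially, because its right side is then bounded below by a constant. Substitute $\mathcal K,\delta,\rho_0$ and use $\bar\alpha(\tau+d+1)\ge\min\{\alpha,\tau\}$. ∎

### B.5 Upper bounds in Theorem 3.3

Put $\epsilon_s=n_s^{-q/(q+\beta)}$, $t_s=\epsilon_s^{1/q}$ and $t_\rho=\rho^{\bar\alpha\gamma/(\bar\alpha q+\gamma)}$. Each bound below is trivial when the sample it uses has bounded size.

**ACT.** In (N), take $W=\infty$, $L=L_0+3$ and $\mathcal K=C_0H/t_s$, and use the score $(s^*,-s^*)/(2t_s)$.

In (H), use (T3) to approximate each element of a finite $t_s/4$-net of $\mathcal S$ within $t_s/4$. One of these networks, $\tilde s$, is within $t_s/2$ of $s^*$, and we use the score $(\tilde s,-\tilde s)/t_s$. This requires constant $L$, width $W\asymp t_s^{-\beta/2}\log n_s$, and a finite $\mathcal K$ determined by the net.

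In both cases $\mathcal E_{\rm app}\le\epsilon_s$ and $\mathcal E_{\rm sta}\lesssim_{\log}t_s^{-\beta}/n_s=\epsilon_s$. Theorem 3.1 with $\lambda=C_1(\epsilon_s+\mathcal E_{\rm sta})$ proves part 2.

**Lemma B.4.** *Let $(U_i,T_i)$, $i\le N$, be i.i.d. with $T_i=\pm1$ and $N\le n$. For $t\in(0,1]$, let $\hat s\in\mathcal S$ minimize $P_N(Ts(U)<t)$. Then*

$$\mathbb E\,P(T\hat s(U)<t/2)\lesssim_{\log}\inf_{s\in\mathcal S}P(Ts(U)<t)+t^{-\beta}/N .$$

*Proof.* It suffices to show that, with probability at least $1-1/N$, all $s\in\mathcal S$ satisfy $P(Ts<t/2)-2P_N(Ts<t)\lesssim_{\log}t^{-\beta}/N$.

In (N), apply (T1) and (T2) to a loss between $\mathbb 1\{Ts<t/2\}$ and $\mathbb 1\{Ts<t\}$ with $\Lambda\lesssim t^{-2}$.

In (H), let $s'$ be the element of a $t/4$-net nearest to $s$. Then $\{Ts<t/2\}\subseteq\{Ts'<3t/4\}\subseteq\{Ts<t\}$. Apply the multiplicative Chernoff bound to the middle event, with a union bound over the net. ∎

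**Target labels alone.** All scores are uniformly $\bar\alpha$-Hölder. Therefore (5), with $\Delta\asymp t^{1/\bar\alpha}$, gives

$$P(ys^*(z)<t\mid y)\lesssim t^{q/\gamma}+\rho t^{-1/\bar\alpha}.$$

Form $n_t$ i.i.d. examples from the balanced target mixture by drawing fair labels and taking unused images of those classes. Apply Lemma B.4 with $t=\max\{n_t^{-\gamma/(q+\gamma\beta)},t_\rho\}$. The error under any class proportions is at most twice the balanced error. Hence $\operatorname{sign}\hat s$ has expected error

$$\lesssim_{\log}n_t^{-q/(q+\gamma\beta)}+\rho^{\bar\alpha q/(\bar\alpha q+\gamma)}.$$

**ACT followed by pseudo-labeling.** Reserve one source view $x_0$, with latent label $y_0$, and split the other source images into two halves. Run ACT on the first half. By Lemma B.3 and Markov's inequality, outside an event of probability $\lesssim_{\log}\psi(\epsilon_s)$, the encoder is separated and

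$$V(\hat f)\lesssim_{\log}\psi(\epsilon_s),\qquad\|\hat f(x_0)-\mu_{y_0}\|_2\le r .$$

Condition on such an outcome and put $T(x)=\operatorname{sign}(\hat f(x)^\top\hat f(x_0)-B_1^2/2)$. By (4), $P(T(x_1)\ne yy_0)\le V(\hat f)/r^2$.

Apply Lemma B.4 to the pairs $(x_1,T(x_1))$ from the second half, with $t=\max\{t_s,t_\rho\}$. Comparison with $y_0s^*\in\mathcal S$ gives

$$\mathbb E\,P(yy_0\hat s(x_1)<t/2)\lesssim_{\log}\psi(\epsilon_s)+t^q .$$

By (5) and Jensen's inequality, in each target class,

$$\mathbb E\,P(yy_0\hat s(z)\le0\mid y)\lesssim_{\log}\psi(\epsilon_s)^{1/\gamma}+t^{q/\gamma}+\rho t^{-1/\bar\alpha}\lesssim\psi(\epsilon_s)^{1/\gamma}+\rho^{\bar\alpha q/(\bar\alpha q+\gamma)} .$$

Take a labeled target image $z_+$ of class $+1$ and predict $\operatorname{sign}(\hat s(z)\hat s(z_+))$. This removes the unknown sign $y_0$ and at most doubles the bound. Choosing the procedure with the smaller bound proves $\mathfrak M\lesssim_{\log}\mathfrak r$.

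### B.6 The hard instances

Take integers $R,J,\ell\ge1$, with $J=1$ if $\ell=1$, and masses $0<b\le w\le1/4$. Form a graph with a root $o$ and $R$ *hubs*. Join the root to each hub by $J$ paths of $\ell$ edges, oriented away from the root. All paths have disjoint interiors. Add loops at the root and the hubs, and give the edges these probabilities:

| Edge | Probability |
|---|---|
| The root loop | $1-w-b$ |
| Each hub loop | $w/R$ |
| Each path edge | $b/(RJ\ell)$ |

A *realization* consists of distinct points of the cube and two maps $A_1,A_2$. There is a point $X(v,a;v',a')$ for each path edge $(v,v')$ and each pair of signs $a,a'$. There is also a point $X(v,a)=X(v,a;v,a)$ for each vertex and sign. On all these points, the maps satisfy

$$A_1X(v,a;v',a')=X(v,a),\qquad A_2X(v,a;v',a')=X(v',a').$$

The augmentation is uniform on $\{A_0=\mathrm{id},A_1,A_2\}$.

Let $\xi$ assign signs to the vertices, with $\xi_o=1$. In both domains, $y$ is a fair sign.

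- A source image is $X(v,y\xi_v;v',y\xi_{v'})$, where the edge $(v,v')$ is drawn from the table independently of $y$.
- A target image is $X(v,y\xi_v)$. Independently of $y$, the vertex $v$ is a uniform hub with probability $w^{1/\gamma}$ and is the root otherwise.

**Lemma B.5.** *For any realization, the following hold.*

*(a) If $36w\le\psi(b/\ell^2)$, or if $\ell=1$ and $w=b$, then Assumption 3.1 holds for every $\mathcal K$ and $\xi$.*

*(b) Assumption 3.2 holds with $\rho=0$ and $\Gamma=2$.*

*(c) If $8n_tw^{1/\gamma}\le R$ and $J\big(n_sb/(RJ\ell)\big)^\ell\le1/4$, then every learner has expected error at least $w^{1/\gamma}/4$ for some $\xi$.*

*Proof.* (a) Let $|g|\le1$. Condition on $y$, and write $D_y,V_y$ for the conditional versions of $D(g),V(g)$. Put $g_i=g(A_ix)$ and $F(v)=g(X(v,y\xi_v))$. Then $g_1=F(v)$, $g_2=F(v')$ and

$$D_y=\tfrac29\sum_{i<j}\mathbb E(g_i-g_j)^2 .$$

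It follows that $\mathbb E(g(x_1)-g_1)^2\le\frac32D_y$. Therefore

$$V_y\le\mathbb E(g(x_1)-F(o))^2\le3D_y+2\,\mathbb E(F(v)-F(o))^2 .$$

For a path $\mathsf p$, let $S_{\mathsf p}$ be the sum of the squared increments of $F$ along it. Every vertex $v$ of $\mathsf p$ satisfies $(F(v)-F(o))^2\le\ell S_{\mathsf p}$. Also,

$$\frac b{RJ\ell}\sum_{\mathsf p}S_{\mathsf p}=\mathbb E(g_1-g_2)^2\le\tfrac92D_y .$$

Divide the mass of each hub equally among its paths. Each path then carries mass at most $2w/(RJ)$, so $\mathbb E(F(v)-F(o))^2\le9w\ell^2D_y/b$. This expectation is also at most $4(w+b)\le8w$. Averaging over $y$ and using concavity gives

$$V(g)\le3D(g)+18w\min\{1,\ell^2D(g)/b\}.\tag{6}$$

If $21D(g)\ge1$, then $\psi(D(g))=1\ge V(g)$. Otherwise $21D(g)\le\psi(D(g))$, and (6) settles the case $\ell=1$, $w=b$. In the other case, concavity gives $\psi(D(g))\ge\psi(b/\ell^2)\min\{1,\ell^2D(g)/b\}$. Each term of (6) is then at most $\psi(D(g))/2$.

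(b) The augmentations fix all target images. Take $Q$ to be the target law of class $y$. If $E$ contains $X(o,y)$, then $\mathbb P_y(E)\ge1/2$ and the claim is immediate. Otherwise, if $E$ contains $j$ hub points of class $y$,

$$Q(E)=w^{1/\gamma}j/R\le(wj/R)^{1/\gamma}\le\mathbb P_y(E)^{1/\gamma}.$$

(c) Draw the non-root signs of $\xi$ independently and uniformly, and condition on the test vertex being a hub $h$. Let $\Omega$ be the event that no labeled image has vertex $h$ and that each path to $h$ has an edge absent from the source sample.

A given path is fully observed with probability at most $(n_sb/(RJ\ell))^\ell$, by a union bound over the $\ell$ distinct sample indices. Hence

$$P(\Omega^c)\le2n_tw^{1/\gamma}/R+J\big(n_sb/(RJ\ell)\big)^\ell\le1/2 .$$

Condition further on the sampled edges and the labeled vertices, within $\Omega$. Let $\mathcal C$ be the component of $h$ in the graph of sampled edges. It contains neither the root nor another hub, so it contains no labeled vertex.

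Now flip $\xi$ on $\mathcal C$, the latent label of every source image whose edge lies in $\mathcal C$, and the test label. These are independent fair signs, so the flip preserves their joint law. It leaves all training data and the test image unchanged, while reversing the test label. The conditional error is therefore $1/2$, and the average error is at least $w^{1/\gamma}/4$. ∎

### B.7 Realizing the margin condition

**Lemma B.6.** *Let $N$ be an integer with $2RJ\ell<2^N$ and*

$$\max\big\{R(2w)^{\beta/q},\;RJ\ell\,b^{\beta/q}\big\}\le\frac1{144N^4}.\tag{7}$$

*In (N), suppose $d\ge2N+2$. Then one realization satisfies Assumption 3.3 for every $\xi$.*

*Proof.* Put $t_h=(2w)^{1/q}$ and $t_p=b^{1/q}$, so that $t_p\le t_h\le1$. It suffices to find a score whose margin is at least $1$ on views of the root loop, $t_h$ on views of hub loops, and $t_p$ on views of path edges. Indeed, $P(ys(x_1)<t)$ is then zero for $t\le t_p$, at most $b$ for $t\le t_h$, and at most $2w$ for $t\le1$.

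*Case (H).* Assign height $1$ to the two root points, height $t_h$ to the $2R$ hub points, and height $t_p$ to the remaining points, of which there are at most $6RJ\ell$. By (7), a group of height $t$ has at most $6t^{-d/\alpha}$ points.

Give the three groups their own subcubes of side $1/3$. Each subcube holds $\lfloor12t^{-1/\alpha}\rfloor^d\ge6t^{-d/\alpha}$ cells of side $\Delta=t^{1/\alpha}/36$. Place the points at the centers of distinct cells. Define $A_1,A_2$ on them as required, and as the identity elsewhere.

Fix a smooth bump $\chi$ supported in $[-1/4,1/4]^d$ with $\chi(0)=1$. At a point $X=X(v,a;v',a')$ of height $t$, place $a\xi_v\,t\,\chi((\cdot-X)/\Delta)$. The supports are disjoint and $t\Delta^{-\alpha}=36^\alpha$, so the sum has Hölder norm at most some $H_0(\alpha,d)$. It has the required margins.

*Case (N).* Write an image as $(u,u')$ with $u,u'\in[0,1]^{\lfloor d/2\rfloor}$, setting a leftover coordinate to zero. Use the crops

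$$A_1(u,u')=(u,u),\qquad A_2(u,u')=(u',u').\tag{8}$$

Choose distinct nonzero codes $c(v,a)\in\{0,1\}^N$ for $v\ne o$. This is possible because there are at most $RJ\ell$ non-root vertices. Padding with zeros, set

$$u(o,a)=\big(\tfrac{1+a}2,0\big),\qquad u(v,a)=\big(\tfrac12,c(v,a)\big),\qquad X(v,a;v',a')=\big(u(v,a),u(v',a')\big).$$

Define $G$ on $\{0,1\}^N$ by $G(c(v,a))=a\xi_vt_h$ at hubs, $G(c(v,a))=a\xi_vt_p$ at interior vertices, and $G=0$ elsewhere. The score $2u_1-1+G(u_2,\dots,u_{N+1})$ has the required margins.

It remains to write this score as a network. After rescaling its neurons, $\sum_ic_i(a_i^\top x+b_i)_+$ has norm at most $\sum_i|c_i|(\|a_i\|_1+|b_i|)$. For integers $0\le z\le N$,

$$(-1)^z=1-2z_++4\sum_{j=1}^{N-1}(-1)^{j+1}(z-j)_+ .$$

So each parity on $\{0,1\}^N$ is computed by one hidden layer with norm at most $6N^2$. By Cauchy–Schwarz, Parseval's identity and (7), the Fourier–Walsh coefficients of $G$ have $\ell_1$ norm at most

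$$\Big(\sum_cG(c)^2\Big)^{1/2}\le\big(2Rt_h^2+2RJ\ell t_p^2\big)^{1/2}\le\frac1{6N^2}.$$

Thus $G$ has norm at most $1$. The term $2u_1-1$ has norm at most $3$, so the score has norm at most $4$. ∎

### B.8 Lower bound in Theorem 3.3

**The sample-size term.** Put

$$\ell_0=\lceil\log_2n\rceil,\qquad N=2\ell_0+2,\qquad\eta=16^{-\gamma}(432N^5)^{-q/\beta},$$

$$\epsilon_t=n_t^{-\gamma q/(q+\gamma\beta)},\qquad w_*=\min\{\psi(\epsilon_s),\epsilon_t\}.$$

The minimum in (2) equals $w_*^{1/\gamma}$. These choices satisfy

$$n_s\epsilon_s^{1+\beta/q}=n_t\epsilon_t^{1/\gamma+\beta/q}=1,\qquad(2\eta)^{\beta/q}\le\frac1{432N^5},\qquad6n\ell_0<2^N .\tag{9}$$

In each of two cases, we choose parameters that meet the conditions of Lemmas B.5 and B.6 with $w\ge\eta w_*/(36\ell_0^2)$.

*Case 1: $w_*\ge36\ell_0^2\epsilon_s$.* Take

$$\ell=\ell_0,\quad b=\eta\epsilon_s,\quad w=\frac{\eta w_*}{36\ell^2},\quad R=\lceil w_*^{-\beta/q}\rceil,\quad J=\lceil\epsilon_s^{-\beta/q}/R\rceil .$$

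Then $b\le w\le1/4$. We may assume $\ell_0\ge2$, because for $n=2$ the construction of Case 2 already gives a constant lower bound. By concavity,

$$36w\le(\eta/\ell^2)\,\psi(\epsilon_s)\le\psi(b/\ell^2),$$

which is the condition in Lemma B.5(a).

Next, $R\le2w_*^{-\beta/q}$ and $\epsilon_s^{-\beta/q}\le RJ\le3\epsilon_s^{-\beta/q}\le3n$. By (9), both entries in (7) are at most $3N(2\eta)^{\beta/q}\le1/(144N^4)$, and $2RJ\ell<2^N$.

Since $w_*\le\epsilon_t$, we have $8n_tw^{1/\gamma}\le n_tw_*^{1/\gamma}\le w_*^{-\beta/q}\le R$. Finally, $n_sb/(RJ\ell)\le\eta\le1/16$ and $J\le n$, so

$$J\big(n_sb/(RJ\ell)\big)^\ell\le n^{-3}\le1/4 .$$

*Case 2: $w_*<36\ell_0^2\epsilon_s$.* Put $w_0=\min\{\epsilon_s,\epsilon_t\}$, so that $w_0\ge w_*/(36\ell_0^2)$. Take

$$\ell=J=1,\qquad w=b=\eta w_0,\qquad R=\lceil w_0^{-\beta/q}\rceil .$$

Lemma B.5(a) applies directly. By (9), we have $R\le n$, and both entries in (7) are at most $2(2\eta)^{\beta/q}$. Also $8n_tw^{1/\gamma}\le n_tw_0^{1/\gamma}\le R$ and $n_sb/R\le\eta\le1/4$.

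In both cases, Lemma B.5(c) gives

$$\mathfrak M\ge\tfrac14\Big(\frac{\eta w_*}{36\ell_0^2}\Big)^{1/\gamma},\qquad\text{and hence}\qquad w_*^{1/\gamma}\lesssim_{\log}\mathfrak M .$$

**The Wasserstein term.** Let $\rho>0$, and take

$$\Delta=\tfrac12\rho^{\gamma/(\bar\alpha q+\gamma)},\qquad R=J=\ell=1,\qquad\xi\equiv1,\qquad w=b=\Delta^{\bar\alpha q}/4 .$$

In both models use the crops (8), with $u(o,a)=(\frac{1+a}2,0)$ and $u(h,a)=(\frac{1+a\Delta}2,0)$. The score $\operatorname{sign}(2u_1-1)|2u_1-1|^{\bar\alpha}$ lies in $\mathcal S$, after enlarging $H_0(\alpha,d)$ in (H) if necessary. Its margin is either $1$ or $\Delta^{\bar\alpha}$, and the latter has probability at most $2w\le\Delta^{\bar\alpha q}$. So Assumption 3.3 holds, and Lemma B.5(a) gives Assumption 3.1.

We now modify the target. Fix $4n_t$ disjoint pairs of points $(u,u)$ with $|u_1-1/2|\le\Delta/2$ and all other coordinates of $u$ zero. Independently for each pair, let a fair sign assign one point to each class. Spread the hub mass of each class uniformly over its assigned points.

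The augmentations fix these points. The transport cost is at most $w^{1/\gamma}\Delta\le\Delta^{(\bar\alpha q+\gamma)/\gamma}\le\rho$. Thus Assumption 3.2 holds, with $Q$ the target law of Lemma B.5(b).

With probability $w^{1/\gamma}$, the test image lies in one of the pairs. With conditional probability at least $1/2$, none of the $2n_t$ labeled images lies in that pair. The test label is then a fair sign given everything the learner sees. Therefore

$$\mathfrak M\ge w^{1/\gamma}/4\gtrsim\rho^{\bar\alpha q/(\bar\alpha q+\gamma)}.$$

The two lower bounds together give $\mathfrak r\lesssim_{\log}\mathfrak M$, which completes the proof of Theorem 3.3. ∎
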